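# Viscosity approximation for coherent sequences of class $\mathfrak T$ mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weak-to-strong principle of Bauschke and Combettes computes the nearest common fixed point of a coherent sequence $\{T_n\}$ of class $\mathfrak T$ mappings (cutters) on a Hilbert space $H$. We extend it to viscosity approximation. An explicit projection method, with two evaluations of $T_n$ per step, converges strongly for every coherent sequence with a common fixed point and every contraction, even if the contraction carries errors tending to zero.

The evaluation points of this method need not converge, and we determine when that can be avoided. For coherent sequences of $L$-Lipschitz cutters, $L\ge1$, there is a deterministic method which tolerates such errors and whose evaluation points converge to the solution if and only if $L=1$ or $\dim H\le4$. For $L>1$, $\dim H=\infty$ and an exactly known affine contraction, there is one if and only if the linear part is self-adjoint. For $L=1$, coherence is necessary and sufficient for the classical viscosity method to converge for all contractions and all admissible parameters.

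**Key Words:** Cutter, Coherent sequence, Viscosity projection method, Weak-to-strong principle, Intrinsic volume.

**Mathematics Subject Classification:** Primary 47H09, 47J25; Secondary 52A40.

## 1 Introduction and preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space and $P_D$ is the metric projection onto a nonempty closed convex set $D$. For $x,y\in H$ put
$$H(x,y)=\{z\in H:\langle z-y,x-y\rangle\le0\}.$$
A mapping $T:H\to H$ belongs to the class $\mathfrak T$, or is a *cutter*, if $\operatorname{Fix}(T)\subset H(x,Tx)$ for all $x$. We consider sequences $\{T_n\}_{n\ge0}\subset\mathfrak T$, always with $\mathcal F:=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$. Given a contraction $f:H\to H$ with constant $\rho<1$, the viscosity problem asks for the unique point $x^*=P_{\mathcal F}f(x^*)$, that is,
$$x^*\in\mathcal F,\qquad \langle f(x^*)-x^*,v-x^*\rangle\le0\quad(v\in\mathcal F).\tag{1}$$

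Call $\{\alpha_n\}\subset(0,1)$ *admissible* if $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Fix $w\in(0,1]$ and put $S_n=(1-w)I+wT_n$. The viscosity method of Moudafi [13], in the relaxed form used by Maingé [12], is
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n.\tag{2}$$
Dong and He [6] introduced the viscosity projection method
$$x_{n+1}=\alpha_nP_{H(x_n,S_nx_n)}f(x_n)+(1-\alpha_n)S_nx_n.\tag{3}$$
For $w<1$ they proved $x_n\to x^*$ under *condition (Z)*: all weak cluster points of a bounded sequence $\{u_n\}$ with $u_n-T_nu_n\to0$ lie in $\mathcal F$. Conditions involving a fixed number of consecutive mappings appear in Hirstoaga [10] and in Gibali, Reich and Zalas [8].

For constant $f$, Bauschke and Combettes [3] need only *coherence* (Definition 1.1), and so does the shrinking projection method [4, 7]. Remark 2.3 of [6] states that coherence implies (Z), which would extend their principle to problem (1). With the definition of [3], however, the implication goes the other way and is strict (Example 4.1). The extension therefore remains to be decided, and we prove the following.

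1. An explicit method solves (1) for every coherent sequence (Theorem 2.1).
2. For nonexpansive cutters, coherence is exactly the condition for (2) to converge for all data, and it is sufficient for (3) (Theorem 2.2).
3. For Lipschitz constants above one, *direct* methods (Definition 1.3) that tolerate vanishing errors in $f$ can handle all coherent sequences exactly when $\dim H\le4$ (Theorems 2.3 and 2.4).
4. In high dimension, direct methods fail even without errors, for affine contractions whose linear part is not self-adjoint (Theorem 2.5).

From now on a method receives $f_n=f+e_n$ in place of $f$ at step $n$, where the unknown vectors $e_n$ tend to $0$. This includes (2) and (3). We write $\rightharpoonup$ for weak convergence, $\operatorname{dist}$ for distance, and $|K|$ for volume. The letters $M,c$ denote positive constants that may change from line to line.

**Definition 1.1.** Let $1<q<\infty$. The sequence $\{T_n\}$ is *$q$-coherent* if every bounded sequence $\{u_n\}$ with
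$$\sum\|u_{n+1}-u_n\|^q<\infty,\qquad\sum\|u_n-T_nu_n\|^q<\infty\tag{4}$$
has all its weak cluster points in $\mathcal F$. *Coherent* means $2$-coherent, as in [3]. Clearly (Z) implies $q$-coherence.

**Definition 1.2.** The sequence $\{T_n\}$ satisfies *condition (W)* if $y\in\mathcal F$ whenever $n_i\to\infty$, $y_i\rightharpoonup y$, and $y_i-T_{n_i+j}y_i\to0$ for every fixed $j\ge0$.

**Definition 1.3.** A *direct method* is a deterministic rule which at stage $n$ receives the mapping $f_n$ and evaluates $T_n$ at finitely many points, at least one. Each point may depend on everything seen before. The method *succeeds* on a problem if the sequence of all its evaluation points converges weakly to $x^*$. Otherwise it *fails*.

Memory and computation are unrestricted. The definition covers (2), (3), their inertial variants, and hybrid and shrinking projection methods [3, 7, 11].

**Lemma 1.1** ([3]). *(i) We have $v\in H(x,y)$ if and only if $y$ lies in the closed ball with diameter $[x,v]$. Also, $\|x-y\|=\operatorname{dist}(x,H(x,y))$.*

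*(ii) Firmly nonexpansive mappings are cutters. If $T\in\mathfrak T$, then $\operatorname{Fix}(T)$ is closed and convex, $S=(1-w)I+wT\in\mathfrak T$, and $\|Sx-v\|^2\le\|x-v\|^2-w\|x-Tx\|^2$ for $v\in\operatorname{Fix}(T)$.*

*(iii) If $\{T_n\}$ is coherent, Haugazeau's sequence*
$$v_{n+1}=P_{H(v_0,v_n)\cap H(v_n,T_nv_n)}v_0\tag{5}$$
*is well defined and converges strongly to $P_{\mathcal F}v_0$.*

**Lemma 1.2** (cf. [16]). *Let $z\in H$.*

*(i) If $\{\alpha_n\}$ is admissible, $\kappa>0$ and $a_{n+1}\le a_n+\alpha_n(b_n-\kappa a_n)$ for large $n$, then $\limsup a_n\le\kappa^{-1}\limsup b_n$.*

*(ii) If $\|x_{n+1}-z\|\le\beta_n\|f_n(x_n)-z\|+(1-\beta_n)\|x_n-z\|$ with $\beta_n\in[0,1]$, then $\{x_n\}$ is bounded.*

*(iii) For $x$ in a bounded set and $\alpha\in[0,1]$,*
$$\|\alpha f_n(x)+(1-\alpha)x-z\|^2\le\|x-z\|^2+2\alpha\big(\langle f(z)-z,x-z\rangle-(1-\rho)\|x-z\|^2\big)+M\alpha(\alpha+\|e_n\|).$$

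*Proof.* If eventually $b_n\le b$, then $a_{n+1}-b/\kappa\le(1-\kappa\alpha_n)(a_n-b/\kappa)$, which gives (i). In (ii), induction bounds $\|x_n-z\|$ by the larger of $\|x_0-z\|$ and $\sup_j\|f_j(z)-z\|/(1-\rho)$. For (iii), expand the square. ∎

**Lemma 1.3** (see [15], and [9] for (iii)). *The following hold for nonempty compact convex sets $K\subset\mathbb R^d$, with constants depending on $d$.*

*(i) The intrinsic volumes $V_i$ are nonnegative, monotone, independent of the ambient dimension, and Lipschitz for the Hausdorff distance on subsets of a given ball. $V_1$ is proportional to the integral of the support function over the unit sphere. If $\mathbb B$ is the unit ball, $|K+\mathbb B|$ is a fixed positive combination of $V_0=1,V_1(K),\dots,V_d(K)$.*

*(ii) $K$ lies within distance $M|K|^{1/d}$ of a hyperplane. If $0\in\operatorname{int}K$, its polar satisfies $|K|\,|K^\circ|\ge c$.*

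*(iii) If $|K|>0$, a closed half-space containing the centroid of $K$ contains at least a third of its volume.*

## 2 Main results

For $k\ge1$, the *$k$-th tent* is the list $t^k_j=1-|1-j/k|$, $0\le j<2k$. All our positive results use the following test for membership in $\mathcal F$.

**Lemma 2.1.** *Let $\{T_n\}$ be $q$-coherent, $v\in\mathcal F$ and $y_i\rightharpoonup y$. Suppose that for every $k$ there are integers $m_i\to\infty$ and points $u_{i,j}$, $0\le j<2k$, such that, as $i\to\infty$,*
$$u_{i,j}-v-t_j^k(y_i-v)\to0,\qquad u_{i,j}-T_{m_i+j}u_{i,j}\to0.$$
*Then $y\in\mathcal F$.*

*Proof.* For $k=2,4,8,\dots$ choose $i=i(k)$ increasing so fast that both expressions have norm at most $1/k$ for all $j$ and the blocks $[m_i,m_i+2k]$ are disjoint. Put $u_{m_i+j}=u_{i,j}$ for $0\le j<2k$, and $u_n=v$ for all other $n$. This sequence is bounded. Each block contributes $O(k^{1-q})$ to the sums in (4), so they converge. Since $u_{i(k),k}\rightharpoonup y$, we get $y\in\mathcal F$. ∎

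Divide the indices $n\ge0$ into consecutive *rounds* $i=1,2,\dots$ of lengths $i(i+1)$, and let $n_i$ be the first index of round $i$. During round $i$, let $t_n$ run through the tents $1,\dots,i$. Given an admissible $\{\alpha_i\}$, put $\beta_{n_i}=\alpha_i$, and $\beta_n=0$ otherwise. With $v_n$ from (5) and any $y_0\in H$, define
$$x_n=(1-t_n)v_n+t_ny_n,\qquad y_{n+1}=P_{H(x_n,T_nx_n)}\big(\beta_nf_n(y_n)+(1-\beta_n)y_n\big).\tag{6}$$
Only $v_0,v_n,y_n$ are stored, and all projections have closed forms.

**Theorem 2.1.** *If $\{T_n\}\subset\mathfrak T$ is coherent, the sequence $\{y_n\}$ in (6) converges strongly to $x^*$.*

*Proof.* By Lemma 1.1(iii), $v_n\to v\in\mathcal F$. By Lemma 1.2(ii), $\{y_n\}$ is bounded. Let $r_n$ be the distance moved by the projection in (6), and let $\Delta_i$ be the sum of $r_n^2$ over round $i$. Put
$$\Gamma_i=\|y_{n_i}-x^*\|^2,\qquad b_i=\langle f(x^*)-x^*,y_{n_i}-x^*\rangle.$$
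Each projection lowers the squared distance to $x^*$ by at least $r_n^2$. Hence Lemma 1.2(iii) gives
$$\Gamma_{i+1}\le\Gamma_i-\Delta_i+2\alpha_i\big(b_i-(1-\rho)\Gamma_i+o(1)\big).$$

We claim that $\limsup\,(2b_i-\Delta_i/\alpha_i)\le0$. Otherwise, since $\{b_i\}$ is bounded, there is a subsequence along which $b_i\ge\varepsilon>0$, $\Delta_i\to0$ and $y_{n_i}\rightharpoonup y$. Fix $k$ and $0\le j<2k$. The $k$-th tent of round $i\ge k$ starts at $m_i=n_i+k(k-1)$. Put $n=m_i+j$ and let $i\to\infty$ along the subsequence.

Every step of $\{y_n\}$ in round $i$ has length at most $\sqrt{\Delta_i}+M\alpha_i$. Thus $y_n-y_{n_i}\to0$, and
$$x_n-v-t^k_j(y_{n_i}-v)\to0.$$
The convex set $H(x_n,T_nx_n)$ contains $v$ and $y_{n+1}$, so
$$\|x_n-T_nx_n\|\le\|x_n-(1-t_n)v-t_ny_{n+1}\|\le\|v_n-v\|+\|y_n-y_{n+1}\|\to0.$$
Lemma 2.1 gives $y\in\mathcal F$. But $\langle f(x^*)-x^*,y-x^*\rangle\ge\varepsilon$, contrary to (1). This proves the claim.

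Lemma 1.2(i) now gives $\Gamma_i\to0$. Finally, $\|y_n-x^*\|\le\sqrt{\Gamma_i}+M\alpha_i$ throughout round $i$. ∎

The points $x_n$ in (6) keep sweeping the segment from $v$ to $x^*$. The rest of this section determines when a direct method can do the same job.

**Theorem 2.2.** *Let every $T_n\in\mathfrak T$ be nonexpansive and let $1<q<\infty$. The following are equivalent:*

*(a) $\{T_n\}$ is $q$-coherent;*

*(b) $\{T_n\}$ satisfies (W);*

*(c) the method (2), with $e_n=0$, converges strongly to $x^*$ for every contraction, starting point and admissible $\{\alpha_n\}$.*

*In that case both (2) and (3) converge strongly to $x^*$ for all such data and all errors $e_n\to0$.*

*Proof.* (a)⇒(b). Let $T$ be nonexpansive, $Tv=v$, $\|y-Ty\|=\delta$, and $u=v+t(y-v)$ with $t\in[0,1]$. Then $\|Tu-v\|\le t\|y-v\|$ and $\|Tu-y\|\le(1-t)\|y-v\|+\delta$. Hence
$$\|Tu-u\|^2=(1-t)\|Tu-v\|^2+t\|Tu-y\|^2-t(1-t)\|y-v\|^2\le\delta\|y-v\|+\delta^2.$$
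So for $n_i,y_i$ as in (W) and $v\in\mathcal F$, Lemma 2.1 applies with $m_i=n_i$ and $u_{i,j}=v+t^k_j(y_i-v)$.

(b)⇒(a). This follows from
$$\|u_n-T_{n+j}u_n\|\le2\|u_n-u_{n+j}\|+\|u_{n+j}-T_{n+j}u_{n+j}\|.\tag{7}$$

(b)⇒convergence. Let $\tilde x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)S_nx_n$. The set $H(x_n,S_nx_n)\supset\mathcal F$ is a cone with vertex $S_nx_n$, so (3) reads $x_{n+1}=P_{H(x_n,S_nx_n)}\tilde x_{n+1}$. In both methods, therefore, $x_{n+1}$ is no farther than $\tilde x_{n+1}$ from $x^*$ and from $S_nx_n$. Thus $\{x_n\}$ is bounded and
$$\|x_{n+1}-x_n\|\le r_n+M\alpha_n,\qquad r_n:=\|x_n-T_nx_n\|.\tag{8}$$
Put $\Gamma_n=\|x_n-x^*\|^2$ and $b_n=\langle f(x^*)-x^*,x_n-x^*\rangle$. Apply Lemma 1.2(iii) at $S_nx_n$, and then Lemma 1.1(ii). Exchanging $x_n$ and $S_nx_n$ in the terms carrying $\alpha_n$ costs at most $M\alpha_nr_n\le\frac w2r_n^2+O(\alpha_n^2)$. We obtain
$$\Gamma_{n+1}\le\Gamma_n-\tfrac w2r_n^2+2\alpha_n\big(b_n-(1-\rho)\Gamma_n+o(1)\big).\tag{9}$$

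Fix $\varepsilon>0$. There is an integer $\ell$ such that $n\ge\ell$ and $b_n>\varepsilon$ imply $\sum_{j=n}^{n+\ell}r_j^2\ge1/\ell$. Otherwise choose a counterexample $n_\ell$ for each $\ell$. By (7), (8) and (W), a weak cluster point of $\{x_{n_\ell}\}$ lies in $\mathcal F$, and this contradicts (1). Since $\{b_n\}$ is bounded, there is $A>0$ with
$$2b_n\le2\varepsilon+A\sum_{j=n}^{n+\ell}r_j^2\qquad(n\ge\ell).$$
Let $\Theta_n=A\sum\alpha_ir_j^2$, the sum being over all pairs with $i<n\le j\le i+\ell$. Then $\Theta_n\to0$ and
$$\Theta_{n+1}-\Theta_n=A\alpha_n\sum_{j=n}^{n+\ell}r_j^2-Ar_n^2\sum_{i=n-\ell}^n\alpha_i.$$
Eventually $A\sum_{i=n-\ell}^n\alpha_i\le w/2$. By (9), $a_n=\Gamma_n-\Theta_n$ then satisfies
$$a_{n+1}\le a_n+2\alpha_n\big(\varepsilon-(1-\rho)a_n+o(1)\big).$$
Hence $\limsup\Gamma_n\le\varepsilon/(1-\rho)$. As $\varepsilon$ is arbitrary, $x_n\to x^*$. In particular (c) holds.

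(c)⇒(b). Suppose $n_i,y_i$ and $y\notin\mathcal F$ violate (W). After passing to a subsequence, the blocks $I_i=[n_i,n_i+i)$, $i\ge2$, are disjoint and $\sum_{n\in I_i}\|y_i-T_ny_i\|\to0$. Take $f\equiv y$, with $\alpha_n=1/i$ on $I_i$ and $\alpha_n=1/(n+2)$ elsewhere. By (c), $x_n$ and $S_nx_n$ tend to $x^*=P_{\mathcal F}y$. For $n\in I_i$, nonexpansiveness gives
$$\|x_{n+1}-y_i\|^2-\|x_n-y_i\|^2\le\tfrac2i\langle y-S_nx_n,S_nx_n-y_i\rangle+M\|y_i-T_ny_i\|+Mi^{-2}.$$
Summing over $I_i$ and letting $i\to\infty$ yields $0\le-2\|y-x^*\|^2$, a contradiction. ∎

For general cutters we need a geometric estimate. The device of pairing a cap with its polar is known from polytope approximation [2].

**Lemma 2.2.** *Let $d\ge2$ and $\Phi=V_1+\dots+V_{d-1}$. Let $K'\subset K$ be nonempty compact convex subsets of a ball of radius $R\ge1$ in $\mathbb R^d$, at Hausdorff distance $h$. Then*
$$h^{d/2}\le M\big(\Phi(K)-\Phi(K')+|K|^{1/d}\big),\qquad M=M(d,R).$$

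*Proof.* By Lemma 1.3(ii), orthogonal projection onto a suitable hyperplane moves both sets by at most $M|K|^{1/d}$. Both $\Phi$ and $h\mapsto h^{d/2}$ are Lipschitz in the relevant range. So it suffices to prove $h^{d/2}\le M(\Phi(K)-\Phi(K'))$ for sets in $\mathbb R^{d-1}$. This is clear for $d=2$.

Let $d\ge3$, $h>0$ and $t=\min\{h,1\}$. In $\mathbb R^{d-1}$ put $A=K+\mathbb B$ and $A'=K'+\mathbb B$. Choose a unit vector $u$ at which the support functions of $K$ and $K'$ differ by $h$. After a translation,
$$-u+\mathbb B\subset A,\qquad A'\subset\{x:\langle u,x\rangle\le-t\}.$$
In particular $0\in A$. The section $\Sigma=\{y\in u^\perp:y-tu\in A\}$ contains the ball of radius $t$ about $0$ in $u^\perp$. The cone with apex $0$ over $\Sigma-tu$ gives
$$|A|-|A'|\ge ct|\Sigma|.$$
Let $\xi\in\frac t2\Sigma^\circ$, so that $\|\xi\|\le\frac12$. If $y-su\in A'$ with $y\perp u$, then $s\ge t$ and $(t/s)y\in\Sigma$. Hence $\langle u+\xi,y-su\rangle\le-t/2$. The support functions of $A$ and $A'$ therefore differ by at least $t/2$ at $u+\xi$, and
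$$V_1(A)-V_1(A')\ge ct^{d-1}|\Sigma^\circ|.$$
By Lemma 1.3(i), both differences are at most $M(\Phi(K)-\Phi(K'))$. By Lemma 1.3(ii), their product is at least $ct^d$. Since $h\le2Rt$, the estimate follows. ∎

Suppose $\dim H\le2q$, and regard $H$ as a subspace of $\mathbb R^d$, where $d=\lfloor2q\rfloor\ge2$. Start from $C_0=H$ and any $y_0\in H$. At stage $n$ put
$$R_n=1+\Big\lceil\max_{j\le n}\|y_j\|\Big\rceil,\quad K_n=C_n\cap R_n\mathbb B,\quad \nu_n=\frac{|K_n|}{|R_n\mathbb B|},\quad\eta_n=\frac{\nu_n^{\kappa}}{(n+1)^{1/(2d)}},$$
where $\kappa=1/(4d^2)$ and volumes are $d$-dimensional. Let $g_n$ be the centroid of $K_n$ if $\nu_n>0$, and $g_n=y_n$ otherwise. With $\alpha_n=1/(n+2)$, define
$$\begin{aligned}x_n&=(1-\eta_n)y_n+\eta_ng_n,\qquad C_{n+1}=C_n\cap H(x_n,T_nx_n),\\ y_{n+1}&=P_{C_{n+1}}\big(\alpha_nf_n(y_n)+(1-\alpha_n)y_n\big).\end{aligned}\tag{10}$$

**Theorem 2.3.** *If $\dim H\le2q$ and $\{T_n\}\subset\mathfrak T$ is $q$-coherent, then the points $x_n$ in (10) converge to $x^*$. No continuity of $T_n$ is needed.*

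*Proof.* Let $C_\infty=\bigcap C_n\supset\mathcal F$ and $z=P_{C_\infty}f(z)$. The sequence $\{y_n\}$ is bounded, and its cluster points lie in $C_\infty$. Thus $\limsup\langle f(z)-z,y_n-z\rangle\le0$, and Lemma 1.2 gives $y_n\to z$. For large $n$, the only indices considered below, $R_n=R$ is constant and $\nu_n,\eta_n$ are nonincreasing. Since $\eta_n\to0$, also $x_n\to z$. It suffices to prove $z\in\mathcal F$, for then $z=x^*$.

*Case 1: $T_nx_n=x_n$ on arbitrarily long runs of consecutive indices.* Choose $m_i\to\infty$ starting such a run of length $i$, and let $v\in\mathcal F$. For $i\ge2k$, convexity shows that $v+t^k_j(x_{m_i+j}-v)$ is fixed by $T_{m_i+j}$. Lemma 2.1, applied to the constant sequence $z$, gives $z\in\mathcal F$.

*Case 2: the indices with $T_nx_n\ne x_n$ have bounded gaps.* At such an index, $C_{n+1}$ misses a closed half-space containing $x_n$. If $\nu_n>0$, then $x_n$ is the centroid of $(1-\eta_n)y_n+\eta_nK_n\subset K_n$. Lemma 1.3(iii) gives $\nu_{n+1}\le(1-\eta_n^d/3)\nu_n$. As long as $\nu_{n+1}>0$, this implies
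$$\nu_{n+1}^{-\kappa d}\ge\nu_n^{-\kappa d}+\tfrac{\kappa d}3(n+1)^{-1/2}.$$
The gaps are bounded, so $\nu_n^{\kappa d}=O(n^{-1/2})$, that is, $\nu_n^{1/d}=O(n^{-2})$. This also holds if $\nu_n$ eventually vanishes.

Let $h_n$ be the Hausdorff distance between $K_n$ and $K_{n+1}$. Summing Lemma 2.2 gives $\sum h_n^{d/2}<\infty$, so $\{h_n\}\in\ell^q$. Since $x_n,y_n\in K_n$,
$$\|x_n-T_nx_n\|\le h_n,\qquad\|y_{n+1}-y_n\|\le h_n+M\alpha_n.$$
Moreover,
$$\|x_{n+1}-x_n\|\le\|y_{n+1}-y_n\|+2R(\eta_n-\eta_{n+1})+\eta_{n+1}\|g_{n+1}-g_n\|.$$
The last term vanishes if $\nu_{n+1}=0$. Otherwise, removing a fraction $\theta$ of the volume of $K_n$ moves its centroid by at most $2R\theta$. So that term is at most
$$2R\nu_n^{\kappa-1}(\nu_n-\nu_{n+1})\le\frac{2R}\kappa(\nu_n^\kappa-\nu_{n+1}^\kappa),$$
which is summable. Thus $\{x_n\}$ satisfies (4), and $z\in\mathcal F$. ∎

We turn to the negative results. They use a resisting oracle, in the sense of [14].

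**Lemma 2.3.** *Let $L>1$, $1<q<\infty$ and $H=H_0\times\mathbb R$. Let $z_k\to z_\infty\ne v$ in $H_0$, and put*
$$D_k=\overline{\operatorname{co}}\{v,z_k,z_{k+1},\dots\},\qquad D_\infty=\bigcap_{k\ge1}D_k,\qquad d_k=\operatorname{dist}(z_k,D_{k+1}).$$
*Assume $d_k>0$ and $\sum d_k^q=\infty$. Let $g$ be a contraction and $a_k\to a_\infty=0$ in $H$. Assume that $(z_k,\sigma)$ is the fixed point of $P_{D_k\times\{\sigma\}}\circ(g+a_k)$ for all $1\le k\le\infty$ and $\sigma\in\mathbb R$.*

*Then every direct method fails for some $q$-coherent sequence of $L$-Lipschitz cutters, with $f$ and all $f_n$ among the mappings $g+a_k$.*

*Proof.* Suppose that a direct method succeeds on all these problems.

*Step 1: a hidden number.* Let $J_0=[0,1]$, and let $J_i$ be the second or the fourth closed fifth of $J_{i-1}$. Write $\bigcap J_i=\{\sigma\}$. Put $\varphi_0(s)=s-P_{J_0}s$. For $i\ge1$, let $\varphi_i(s)$ be $s-P_{J_i}s$ truncated to $[-5^{-i},5^{-i}]$. These functions increase on nonoverlapping intervals. Hence $\varphi=\sum_{i\ge0}\varphi_i$ is nondecreasing and $1$-Lipschitz. It vanishes only at $\sigma$, and $s-\varphi(s)\in[0,1]$ for all $s$.

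If $s\notin J_i$, then $\varphi_l(s)=\pm5^{-l}$ for all $l>i$, with the sign determined by $J_i$. So $\varphi(s)$ then depends only on $J_0,\dots,J_i$.

The mapping $G_k(x,s)=(P_{D_k}x,s-\varphi(s))$ is firmly nonexpansive, with fixed point set $D_k\times\{\sigma\}$. Let $R$ be the diameter of $D_1\times[0,1]$, and put $\lambda=\min\{1,(L-1)/R\}$.

*Step 2: the run.* Start with $k(0)=1$. At stage $n$, supply $f_n=g+a_{k(n)}$ and answer according to
$$T_n=(1-\lambda)I+\lambda G_{k(n)}.$$
At the $i$-th evaluation overall, choose $J_i$ to avoid the last coordinate of the evaluation point. By Step 1 the answer is then determined. Let $E_n$ be the set of evaluation points at stage $n$. None of them is fixed by $T_n$. Writing $k=k(n)$, set $k(n+1)=k+1$ if
$$\operatorname{dist}(x,D_{k+1}\times\mathbb R)\ge d_k/2\quad\text{for all }x\in E_n,\tag{11}$$
and $k(n+1)=k$ otherwise.

Let $k^*=\lim k(n)\le\infty$. The sequence $\{T_n\}$ has $\mathcal F=D_{k^*}\times\{\sigma\}$ and satisfies (Z). Also, $f_n$ differs from $f=g+a_{k^*}$ by vectors tending to zero. So the evaluation points converge weakly to $(z_{k^*},\sigma)$. If $k^*$ were finite, weak lower semicontinuity of the distance would give (11) with $k=k^*$ for all large $n$, which is impossible. Thus $k^*=\infty$.

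*Step 3: another problem with the same answers.* Put $\bar v=(v,\sigma)$ and $\theta_n(u)=\min\{1,\operatorname{dist}(u,E_n)\}$. Define
$$\tilde G_nu=(1-\theta_n(u))G_{k(n)}u+\theta_n(u)\bar v,\qquad\tilde T_n=(1-\lambda)I+\lambda\tilde G_n.$$
The mapping $\tilde G_n$ is $(1+R)$-Lipschitz, so $\tilde T_n$ is $L$-Lipschitz. Since $\|\tilde G_nu-\bar v\|\le(1-\theta_n(u))\|u-\bar v\|$,
$$\|u-\tilde G_nu\|\ge\theta_n(u)\|u-\bar v\|.\tag{12}$$
No point of $E_n$ is fixed, so $\operatorname{Fix}(\tilde T_n)=\{\bar v\}$. The points $u$, $G_{k(n)}u$ and $\bar v$ lie in the ball with diameter $[u,\bar v]$. Hence $\tilde T_n\in\mathfrak T$.

Since $\tilde T_n=T_n$ on $E_n$, the method makes the same run on $\{\tilde T_n\}$. Its weak limit is $(z_\infty,\sigma)\ne\bar v$, so it fails. It remains to check that $\{\tilde T_n\}$ is $q$-coherent.

*Step 4: coherence.* Let $\{u_n\}$ satisfy (4) for $\{\tilde T_n\}$. By weak lower semicontinuity of the norm, there is $\varepsilon\in(0,\frac12)$ with $\operatorname{dist}(\bar v,E_n)\ge3\varepsilon$ for large $n$. By (12), for large $n$ either $\|u_n-\bar v\|<\varepsilon$ or $\operatorname{dist}(u_n,E_n)<\varepsilon$. In the second case $\|u_n-\bar v\|>2\varepsilon$. As $u_{n+1}-u_n\to0$, one of the two alternatives holds for all large $n$.

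Under the first, (12) gives $u_n\to\bar v$, as required. Under the second, (12) gives $\{\operatorname{dist}(u_n,E_n)\}\in\ell^q$. Let $n$ be the last stage with $k(n)=k$. The range of $\tilde G_{n+1}$ lies in $D_{k+1}\times\mathbb R$, so (11) yields
$$d_k/2\le\operatorname{dist}(u_n,E_n)+\|u_n-u_{n+1}\|+\|u_{n+1}-\tilde G_{n+1}u_{n+1}\|.$$
This contradicts $\sum d_k^q=\infty$, so the second alternative cannot occur. ∎

**Theorem 2.4.** *Let $L\ge1$ and $1<q<\infty$. There is a direct method that succeeds for all $q$-coherent sequences of $L$-Lipschitz cutters, all contractions and all errors $e_n\to0$ if and only if*
$$L=1\quad\text{or}\quad\dim H\le2q.$$
*When it exists, it can be chosen to converge strongly with one evaluation per stage. For coherent sequences the critical dimension is four.*

*Proof.* Sufficiency follows from Theorems 2.2 and 2.3.

Suppose $L>1$ and $\dim H>2q$. Put $m=\lfloor2q\rfloor-1\ge1$. Then $H=H_0\times\mathbb R$ with $H_0\supset\mathbb R^m\times\mathbb R$. We place points on nested paraboloids, in the spirit of the slow example for Kelley's method in [14]. For $j\ge3$ let
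$$s_j=\frac1{\log j},\qquad\varepsilon_j=s_j-s_{j+1}\sim\frac1{j\log^2j},\qquad Y_j=\sqrt{\varepsilon_j}\,\mathbb Z^m\cap[0,s_j]^m.$$
List the points $(y,\|y\|^2-s_j)$, $y\in Y_j$, in order of increasing $j$, as $z_1,z_2,\dots$. Then $z_k\to0$. Take $v=(0,1)$.

For $z_k=(y,\|y\|^2-s_j)$, consider the affine function
$$\Lambda(y',t')=t'-2\langle y,y'\rangle+\|y\|^2+s_j.$$
Its value at $(y',\|y'\|^2-s_l)$ is $\|y'-y\|^2+s_j-s_l$. So it vanishes at $z_k$ and is at least $\varepsilon_j$ at every later point, and also at $v$. Its Lipschitz constant is bounded independently of $k$. Hence $d_k\ge c\varepsilon_j$. As $Y_j$ has at least $s_j^m\varepsilon_j^{-m/2}$ points and $q-m/2<1$,
$$\sum_kd_k^q\ge c\sum_js_j^m\varepsilon_j^{\,q-m/2}=\infty.$$
Apply Lemma 2.3 with $g=0$ and $a_k=(z_k,0)$. ∎

In this proof the errors $e_n$ steer the method along the points $z_k$. We next show that the skew part of an exact contraction can do the same. The next lemma uses a lacunary series of a kind familiar from Young integration. It was suggested by the vertical curves of dimension greater than two that Antonelli and Young [1] found in the Heisenberg group.

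**Lemma 2.4.** *There is an absolute constant $M$ with the following property. For every integer $N\ge2$, with $a=1-1/N$, there are functions $\gamma:\mathbb R\to\mathbb C$ and $\tau:\mathbb R\to\mathbb R$, bounded by $M$, such that for $0<h\le2^{-N}$ and $s'=s+h$,*
$$|\gamma(s')-\gamma(s)|+|\tau(s')-\tau(s)|\le Mh^{a/2},$$
$$\tau(s')-\tau(s)+\operatorname{Im}\big(\overline{\gamma(s)}\gamma(s')\big)\ge(N/4-M)h^a.$$

*Proof.* For $j\ge0$ put $\chi_j(s)=\exp(\mathrm i2^js)$, $c_j=2^{-aj/2}$ and $\mu_j=\min\{1,2^jh\}$. Geometric summation gives $\sum c_j\le M$ and $\sum c_j\mu_j\le Mh^{a/2}$. Define
$$\gamma=\sum_jc_j\chi_j,\qquad\tau(s)=-\operatorname{Im}\sum_{j\ne k}c_jc_k\int_0^s\overline{\chi_j}\,d\chi_k.$$
For $j\ne k$, a primitive of $\overline{\chi_j}\chi_k'$ is $2^k(2^k-2^j)^{-1}\overline{\chi_j}\chi_k$. So its integral over any interval has modulus at most $4$. Both functions are therefore bounded, and $|\gamma(s')-\gamma(s)|\le2\sum c_j\mu_j$.

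Since $\sum_{j\ne k}c_jc_k\overline{\chi_j}\chi_k$ is real,
$$\operatorname{Im}\big(\overline{\gamma(s)}\gamma(s')\big)=\sum_jc_j^2\sin(2^jh)+X,\qquad X=\operatorname{Im}\sum_{j\ne k}c_jc_k\overline{\chi_j(s)}\big(\chi_k(s')-\chi_k(s)\big).$$
Here $|X|\le Mh^{a/2}$. Furthermore,
$$\tau(s')-\tau(s)+X=-\operatorname{Im}\sum_{j\ne k}c_jc_kI_{jk},\qquad I_{jk}=\int_s^{s'}\big(\overline{\chi_j}-\overline{\chi_j(s)}\big)\,d\chi_k.$$
We have $|I_{jk}|\le6\mu_j\mu_k$. This is immediate if $2^kh\le1$, follows by integration by parts if $2^jh\le1$, and follows from the primitive otherwise. Hence $|\tau(s')-\tau(s)+X|\le Mh^a$, which completes the first estimate.

In the sine series, the terms with $2^jh>1$ total at least $-Mh^a$, and the others are nonnegative. There are $N$ indices with $2^{-N}<2^jh\le1$. Each contributes at least $\frac12h^a(2^jh)^{1/N}\ge h^a/4$. ∎

**Theorem 2.5.** *Assume that $f$ is known exactly, so that $e_n=0$.*

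*(i) If $f$ is a gradient, some direct method converges strongly for every coherent sequence of cutters.*

*(ii) For every $\delta>0$ there is an integer $d_0$ with the following property. Let $d_0\le\dim H\le\infty$, $L>1$ and $f(x)=Bx+b$, where $\|B\|<1$ and $\|B-B^*\|\ge\delta$. Then every direct method fails for some coherent sequence of $L$-Lipschitz cutters.*

*In particular, for $\dim H=\infty$, $L>1$ and affine $f$, a direct method that succeeds for all such sequences exists if and only if $B=B^*$.*

*Proof.* (i) This is the classical argument (cf. [3, 5]). Write $I-f=\nabla J$, so that $J$ is $(1-\rho)$-strongly convex. Let $x_n$ minimize $J$ on $C_n$, where $C_0=H$ and $C_{n+1}=C_n\cap H(x_n,T_nx_n)$. Then $J(x_n)\le J(x^*)$, and
$$J(x_l)-J(x_n)\ge\tfrac{1-\rho}2\|x_l-x_n\|^2\quad(l>n),\qquad\|x_n-T_nx_n\|\le\|x_n-x_{n+1}\|.$$
So $\{x_n\}$ converges and satisfies (4) with $q=2$. Its limit lies in $\mathcal F$ and minimizes $J$ there, hence equals $x^*$.

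(ii) After a translation, $b=0$. Put
$$[x,y]=\langle x-Bx,y\rangle,\qquad Q(x)=[x,x],\qquad\omega(x,y)=\tfrac12([x,y]-[y,x]).$$
Then $Q$ is positive definite, $Q(x)\le2\|x\|^2$, and
$$[x,y-x]=\tfrac12\big(Q(y)-Q(x)\big)+\omega(x,y)-\tfrac12Q(y-x).\tag{13}$$
Choose $p_1,p_2$ of norm at most $2\delta^{-1/2}$ with $\omega(p_1,p_2)=1$. Identify $1,\mathrm i\in\mathbb C$ with $p_1,p_2$, so that $\omega(x,y)=\operatorname{Im}(\bar xy)$ on their span.

Let $N$ be an integer to be fixed below, and take $a,\gamma,\tau$ from Lemma 2.4. Call $x,y$ *decoupled* if $\langle x,y\rangle=[x,y]=[y,x]=0$. Choose successively a subspace $Y$ of dimension $8N+1$ and nonzero vectors $p_3,p_4,p_5$, each decoupled from everything chosen before. This is possible if $\dim H\ge d_0:=3(8N+6)$. Normalize so that $Q(p_3)=1$ and $\|p_5\|=1$.

Choose unit vectors $u_1,u_2,\dots\in Y$ with $\|u_k-u_l\|\ge cl^{-1/(8N)}$ for $k<l$. This can be done inductively, since for small $c$ the sphere is not covered by $l-1$ caps of that radius. Put
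$$\beta=\frac12-\frac1{4N},\qquad\zeta_k=\varepsilon k^{-\beta}u_k.$$
For $l>k$, treating $l\le2k$ and $l>2k$ separately, we get
$$\langle u_k,\zeta_k-\zeta_l\rangle=\varepsilon(k^{-\beta}-l^{-\beta})+\tfrac\varepsilon2l^{-\beta}\|u_k-u_l\|^2\ge c\varepsilon k^{-1/2}.\tag{14}$$
Since $2\beta/a>1$, we can fix $\varepsilon\in(0,1)$ so that $s_k=\sum_{j<k}\|\zeta_j\|^{2/a}\le2^{-N}$ for all $k$. Define
$$z_k=\gamma(s_k)+\zeta_k+t_kp_3,\qquad t_k=\big(R+2\tau(s_k)-Q(\gamma(s_k))-Q(\zeta_k)\big)^{1/2},$$
with $R$ so large that all $t_k\ge1$. Then $z_k$ converges to a point $z_\infty$, and $Q(z_k)=R+2\tau(s_k)$.

Let $l>k$ and $h=s_l-s_k$. Then $\|\zeta_l\|\le\|\zeta_k\|\le h^{a/2}$ and $|t_l-t_k|\le|t_l^2-t_k^2|\le Mh^{a/2}$. Hence $Q(z_l-z_k)$ and $|\omega(\zeta_k,\zeta_l)|$ are at most $Mh^a$, where $M$ depends only on $\delta$. By (13) and Lemma 2.4,
$$[z_k,z_l-z_k]\ge(N/4-M)h^a.$$
Fix $N=N(\delta)$ so that the right side is nonnegative.

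Put $v=z_\infty+p_4$, and define $D_k$ and $d_k$ as in Lemma 2.3. Then $[z_k,y-z_k]\ge0$ for all $y\in D_k$. Passing to the limit gives the same for $k=\infty$. As $p_5$ is decoupled, $z_k+\sigma p_5$ solves the viscosity problem on $D_k+\sigma p_5$. By (14) and its limit as $l\to\infty$, we have $d_k\ge c\varepsilon k^{-1/2}$, so $\sum d_k^2=\infty$. Lemma 2.3 applies with $H_0=p_5^\perp$, $g=f$ and $a_k=0$. ∎

## 3 Deduced results

Theorem 2.1 gives a weak-to-strong principle for strongly monotone variational inequalities.

**Theorem 3.1.** *Let $A:H\to H$ be $\mu$-strongly monotone and $K$-Lipschitz, with $\mu>0$. Let $U_n:H\to H$ be quasi-nonexpansive mappings with a common fixed point, and assume that the sequence $T_n=(I+U_n)/2$ is coherent. Then the sequence $\{y_n\}$ of (6), with $f=I-\mu K^{-2}A$, converges strongly to the unique $x^*\in\mathcal F$ satisfying $\langle Ax^*,v-x^*\rangle\ge0$ for all $v\in\mathcal F$.*

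*Proof.* Each $T_n$ is a cutter [3], and $f$ is a contraction with constant $(1-\mu^2/K^2)^{1/2}$. Apply Theorem 2.1. ∎

Theorem 2.2 determines the orders in which the viscosity method may visit a family of mappings.

**Theorem 3.2.** *Let $\pi$ map the nonnegative integers onto an index set $\mathcal I$. The following are equivalent:*

*(a) for each $i\in\mathcal I$ there is $\ell_i$ such that every $\ell_i$ consecutive values of $\pi$ include $i$;*

*(b) for every family $\{U_i\}_{i\in\mathcal I}$ of nonexpansive mappings of $H$ with a common fixed point, the method (2) with $T_n=(I+U_{\pi(n)})/2$ converges strongly to $x^*$ for all contractions, starting points and admissible parameters.*

*Under (a), the method (3) converges as well.*

*Proof.* Assume (a), and let $n_k$ and $y_k\rightharpoonup y$ be as in (W). For each $i$ there is $j<\ell_i$ with $\pi(n_k+j)=i$ for infinitely many $k$. Demiclosedness of $I-U_i$ gives $U_iy=y$. So (W) holds and Theorem 2.2 applies.

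If (a) fails for some $i$, take $U_i=0$ and let all other mappings be the identity. Then $T_n=I$ on arbitrarily long runs, while $\mathcal F=\{0\}$. So (W) fails, and (b) fails by Theorem 2.2. ∎

## 4 Examples

**Example 4.1.** In $\mathbb R^2$, let $T_n$ project alternately onto the two coordinate axes. Then $\mathcal F=\{0\}$ and (W) holds, so $\{T_n\}$ is coherent. The sequence alternating between $(1,0)$ and $(0,1)$ has zero residuals, so (Z) fails.

**Example 4.2.** By Theorem 2.2, if (2) converges for all data on a sequence of nonexpansive cutters, then so does (3). The converse is false. On $\mathbb R$ take $T_nx=(1-\frac1{n+2})x$. Condition (W) fails, so (2) fails for some data. For (3), a check of signs gives
$$|x_{n+1}|\le\max\Big\{\Big(1-\frac w{n+2}\Big)|x_n|,\ M\alpha_n\Big\}.$$
Thus $x_n\to0=x^*$ for all data. For nonexpansive cutters, the projection of Dong and He therefore strictly enlarges the class of sequences on which convergence is guaranteed.

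**Remark 4.1.** The threshold in Theorem 2.4 concerns methods that tolerate vanishing errors in $f$. For exactly known contractions, Theorems 2.3 and 2.5 show that the least dimension in which no direct method handles all coherent sequences is finite and at least five. We have not determined its value.
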